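\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Generating minimal keys of single-head Horn CNFs\\ in polynomial space with subexponential delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimal keys of a pure Horn CNF can be generated with polynomial delay, but the known algorithm remembers the keys it has found and may need exponential space. We remove this memory for single-head CNFs, in which no variable is the head of two clauses. Generating their minimal keys is the same problem as generating the minimal feedback vertex sets of a digraph, for which it is a long-standing question whether polynomial delay and polynomial space can be achieved together.

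We give a deterministic polynomial-space algorithm with delay $2^{O(\sqrt n\log^{5/2}n)}$ for every single-head CNF on $n$ variables, and thus for every digraph on $n$ vertices. The delay is quasi-polynomial if the bodies have polylogarithmic size. It is polynomial if the bodies have size $O(\log n)$ and each variable occurs in $O(\log n)$ of them. We do not reach polynomial delay for all digraphs, and we do not treat CNFs with repeated heads.

The main tool is a rule for depth-first search. Whichever acyclic induced subgraph is being searched, every vertex on the stack has only $O(\log^2 n)$ in-neighbors on the stack, and the rule achieves this without knowing the subgraph in advance.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $V$ be a set of $n$ Boolean variables. A \emph{pure Horn clause} is an implication $A\to v$ with \emph{body} $A\subseteq V$ and \emph{head} $v\in V\setminus A$, and a \emph{pure Horn CNF} $\Phi$ is a conjunction of such clauses. \emph{Forward chaining} enlarges a set of variables by repeatedly adding the head of a clause whose body is already in the set. We call $K\subseteq V$ a \emph{key} of $\Phi$ if forward chaining from $K$ reaches all of $V$. When the clauses are the functional dependencies of a relational database, the inclusionwise minimal keys are its candidate keys.

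There may be exponentially many minimal keys, so we measure an algorithm that lists them, each exactly once, by its \emph{delay}. This is the longest time spent before the first output, between two consecutive outputs, or after the last one. The output is write-only and does not count towards the space. Lucchesi and Osborn \cite{LO78} showed that all minimal keys can be reached from one of them by repeatedly exchanging the head of a clause for its body and minimizing. B\'erczi, Boros, \v{C}epek, Ku\v{c}era and Makino \cite{BBCKM} traversed the resulting graph of keys with polynomial delay and applied this to target sets. A similar traversal was later used for computing $D$-bases \cite{ANV}. These algorithms avoid repetitions by storing what they have generated, so their memory grows with the output.

We call $\Phi$ \emph{single-head} if each variable is the head of at most one clause. For instance, $(a\to b)\wedge(b\to a)\wedge(ad\to c)\wedge(c\to d)$ is single-head, and its minimal keys are $ac$, $ad$, $bc$ and $bd$. A \emph{feedback vertex set} of a digraph is a set of vertices meeting all directed cycles. The keys of a single-head CNF correspond to the feedback vertex sets of a digraph, and every loopless digraph arises in this way.

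For this class the question of space has a history of its own. Schwikowski and Speckenmeyer \cite{SS02} generated the minimal feedback vertex sets of a digraph with polynomial delay and exponential space. Gaspers and Mnich \cite{GM13} recorded as open whether polynomial space suffices, and proved that it does for tournaments. The proximity search of Conte, Marino, Grossi, Uno and Versari \cite{CMGUV} gives polynomial delay and polynomial space for maximal induced forests of undirected graphs, but their algorithms for directed acyclic subgraphs use exponential space. To our knowledge, no polynomial-space algorithm with delay $2^{o(n)}$ was known for general digraphs.

\paragraph{Our results}

We generate the minimal keys of every single-head CNF in polynomial space with delay $2^{O(\sqrt n\log^{5/2}n)}$. In particular, if there are $N$ minimal keys, then the total time is $N\cdot 2^{o(n)}$. Suppose that the bodies have size at most $b$ and each variable lies in at most $c$ bodies. Then, still in polynomial space, the delay can be bounded by $2^{\min\{b,c\}}n^{O(\log^2n)}$ and by $2^{b+c}n^{O(1)}$. The last bound answers the question from \cite{GM13} positively for digraphs of maximum degree $O(\log n)$. This falls short of a complete solution in two respects: for unrestricted digraphs our delay is not polynomial, and the method does not cover CNFs with repeated heads.

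Section~\ref{sec:dfs} translates the problem to digraphs and orders the solutions by depth-first search. Section~\ref{sec:thin} constructs a search rule under which every stack vertex has $O(\log^2n)$ in-neighbors on the stack. Section~\ref{sec:gen} uses the rule to show that every solution but one can be rebuilt from an earlier solution and a short label. The algorithm follows, together with its consequences for keys and for target sets with unanimous thresholds.

Several ingredients are borrowed. The algorithm is a reverse search in the sense of Avis and Fukuda \cite{AF96}. Lexicographically earlier parents go back to \cite{TIAS77,LLR80}, and orders that depend on the solution are used in \cite{CMGUV}. Adding a vertex to an acyclic set while deleting its out-neighbors is the step of \cite{SS02}. Our search rule combines multiplicative weights with a potential function, in the manner of the online set cover algorithm of Alon et al.\ \cite{AAABN}.

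\section{Keys and Depth-First Search}
\label{sec:dfs}

In a digraph, $N^+(v)$ and $N^-(v)$ denote the sets of out- and in-neighbors of a vertex $v$, and $N^-(A)=\bigcup_{v\in A}N^-(v)$. Note that $N^-(A)$ may intersect $A$. The maximum out- and in-degree are $\Delta^+$ and $\Delta^-$. A set of vertices is \emph{acyclic} if it induces no directed cycle, so the maximal acyclic sets are the complements of the minimal feedback vertex sets.

\subsection{Single-Head CNFs}

Let $\Phi$ be single-head and let $H$ be the set of its heads. The digraph $G_\Phi$ has vertex set $H$, and an arc from $a$ to $v$ for every clause $A\to v$ and every $a\in A\cap H$.

\begin{lemma}\label{lem:keys}
The minimal keys of a single-head CNF $\Phi$ are the sets $V\setminus X$, where $X$ is a maximal acyclic set of $G_\Phi$.
\end{lemma}
\begin{proof}
A variable outside $H$ is never derived, so every key has the form $V\setminus X$ with $X\subseteq H$. If $X$ is acyclic, then forward chaining derives its members in a topological order. If $X$ contains a cycle, then no vertex of the cycle can be the first one derived, since its only clause requires its predecessor on the cycle.
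\end{proof}

Conversely, a loopless digraph is $G_\Phi$ for $\Phi=\bigwedge_v(N^-(v)\to v)$. A vertex with a loop belongs to every feedback vertex set and can be deleted in advance. From now on, $G$ is a loopless digraph on $V=\{1,\dots,n\}$ with $n\geq 2$.

\subsection{Searches}

A \emph{search} of $G$ maintains a stack, initially empty, and \emph{examines} each vertex exactly once. An examined vertex is either \emph{accepted} and pushed on the stack, or \emph{rejected}. A step of the search is one of the following.
\begin{itemize}
\item If the stack is empty, we examine the smallest unexamined vertex. If there is none, the search ends.
\item If the top vertex has unexamined out-neighbors, we examine one of them.
\item If the top vertex has no unexamined out-neighbor, we pop it and call it \emph{finished}.
\end{itemize}
The out-neighbor in the second case is chosen by a \emph{rule}, which is a fixed deterministic function of the steps taken so far. A vertex is \emph{blocked} if, when it is examined, it has an arc to a vertex on the stack. Blocked vertices are always rejected. Any other vertex may be accepted or rejected, and in the latter case we say that it is \emph{skipped}.

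\begin{lemma}\label{lem:dfs}
The following hold at every moment of every search.
\begin{enumerate}[(a)]
\item The stack is a directed path, and no arc goes from a later to an earlier vertex of it.
\item All out-neighbors of a finished vertex are finished or rejected.
\item The accepted vertices form an acyclic set.
\item A blocked vertex forms a cycle with vertices that were on the stack when it was examined.
\end{enumerate}
\end{lemma}
\begin{proof}
A vertex examined while the stack is nonempty is an out-neighbor of the top, and it is pushed only if it is not blocked. This gives (a) and (d). A vertex that is being popped has no unexamined out-neighbor, and by (a) it has none on the stack, which gives (b). By (a) and (b), an arc between two accepted vertices always leads to the one that is popped first. This proves (c).
\end{proof}

Let $X$ be an acyclic set. The \emph{search of $X$} accepts an examined vertex if and only if it belongs to $X$. This is legitimate, since by Lemma~\ref{lem:dfs}(d) no vertex of $X$ is ever blocked in it. Writing $0$ for an acceptance and $1$ for a rejection, we get a word of length $n$ that determines $X$. We put $X'\prec X$ if the word of $X'$ is lexicographically smaller than the word of $X$. Thus $\prec$ is a linear order. The searches of two different sets agree until they examine a vertex of the symmetric difference, and the set containing this vertex is the earlier one.

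Let $X_0$ be the set accepted by the search that skips nothing. By Lemma~\ref{lem:dfs}(c) and (d), it is a maximal acyclic set. The search of every other acyclic set skips at least one vertex.

\section{Searches With Sparse Stacks}
\label{sec:thin}

Under a careless rule a stack vertex can have $n-1$ in-neighbors on the stack, as happens when a transitive tournament is searched in its topological order. We show that this can be avoided in every digraph, whichever vertices are skipped. The idea is to give priority to vertices with many in-neighbors on the stack, and to use the fact that pushing a vertex keeps all its in-neighbors from being pushed above it. Put
\[
k=\lceil\log_2 n\rceil,\qquad \varepsilon=\frac1{3k},\qquad \tau=(3k+1)(k+2)+1 .
\]

\begin{theorem}\label{thm:thin}
There is a rule, computable in polynomial time, such that at every moment of every search each vertex on the stack has at most $\tau=O(\log^2n)$ in-neighbors on the stack.
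\end{theorem}
\begin{proof}
For a nonempty stack $P$, let $U_P$ be the set of vertices having no arc to a vertex of $P$. For a nonnegative weight function $w$ on $V$ and a set $U\subseteq V$, write $w(S)=\sum_{v\in S}w(v)$ and
\[
\Psi(w,U)=\sum_{y\in U}\bigl(n+w(N^+(y))\bigr)^k .
\]
We attach to every nonempty stack $P$ a weight function $w_P$ with two properties:
\begin{enumerate}[(i)]
\item $\Psi(w_P,U_P)\leq n(2n)^k$;
\item whenever the stack is $P$, all vertices of zero $w_P$-weight have been examined.
\end{enumerate}
For a stack of one vertex we let all weights be $1$, and both properties hold.

Suppose that $w_P$ has been defined, and let $p$ be the top of $P$. We have $p\in U_P$ by Lemma~\ref{lem:dfs}(a). Since $n\leq 2^k$, property (i) gives $(n+w_P(N^+(p)))^k\leq(4n)^k$, that is,
\begin{equation}\label{eq:load}
w_P(N^+(p))\leq 3n .
\end{equation}
Let $R_1$ be the set of out-neighbors of $p$ of positive weight. We arrange it in a list $u_1,u_2,\dots$ as follows. If $R_i=R_1\setminus\{u_1,\dots,u_{i-1}\}$ is nonempty, set
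\[
w_i(v)=\begin{cases}
0 & \text{if } v\in\{u_1,\dots,u_{i-1}\},\\
(1+\varepsilon)\,w_P(v) & \text{if } v\in R_i,\\
w_P(v) & \text{otherwise,}
\end{cases}
\]
and let $u_i$ be the vertex $u\in R_i$ minimizing $\Psi(w_i,U_P\setminus N^-(u))$, the smallest one in case of a tie. Whenever the stack is $P$, the rule examines the first unexamined vertex of this list. By (ii), the list contains all unexamined out-neighbors of $p$. If $u_i$ is pushed, then the new stack $P'$ gets the weights $w_{P'}=w_i$.

Property (ii) holds for $P'$, because $u_1,\dots,u_{i-1}$ have been examined by the time $u_i$ is pushed. To verify (i), note that $U_{P'}=U_P\setminus N^-(u_i)$. Choose $u\in R_i$ at random with probability $w_P(u)/w_P(R_i)$. Fix $y\in U_P$, and put
\[
B=n+w_P(N^+(y)),\qquad s=w_P(N^+(y)\cap R_i).
\]
By \eqref{eq:load}, the probability that $y\notin N^-(u)$ is
\[
1-\frac{s}{w_P(R_i)}\leq 1-\frac{s}{3n}\leq e^{-s/(3n)} .
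\]
Since $B\geq n$, the term of $y$ under the weights $w_i$ is at most
\[
(B+\varepsilon s)^k\leq B^ke^{k\varepsilon s/B}\leq B^ke^{s/(3n)} .
\]
Hence the expected contribution of $y$ to $\Psi(w_i,U_P\setminus N^-(u))$ is at most $B^k$, which is its contribution to $\Psi(w_P,U_P)$. Summing over $y$ and using the choice of $u_i$, we obtain $\Psi(w_{P'},U_{P'})\leq\Psi(w_P,U_P)$. This proves (i).

Now consider a stack $p_1,\dots,p_r$, and let $P_j$ denote its first $j$ vertices. Suppose that $p_m$ has $t\geq1$ in-neighbors on the stack, the last of them being $p_\ell$. We have $\ell<m$ by Lemma~\ref{lem:dfs}(a). For $j<\ell$, the vertex $p_m$ was unexamined when $p_{j+1}$ was pushed. So in the passage from $P_j$ to $P_{j+1}$ its weight was multiplied by $1+\varepsilon$ if $p_m\in N^+(p_j)$, and was unchanged otherwise. Together with \eqref{eq:load}, this yields
\[
(1+\varepsilon)^{t-1}=w_{P_\ell}(p_m)\leq w_{P_\ell}(N^+(p_\ell))\leq 3n .
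\]
As $\ln(1+\varepsilon)\geq 1/(3k+1)$ and $\ln(3n)\leq k+2$, we get $t\leq\tau$.

Finally, every weight is zero or a power of $1+\varepsilon$ with exponent at most $n$. Thus all numbers above are rationals of polynomial length, and the rule can be evaluated exactly in polynomial time.
\end{proof}

In the rest of the paper all searches, the order $\prec$ and the set $X_0$ refer to this rule.

\section{Generating Minimal Keys}
\label{sec:gen}

We assign to every maximal acyclic set $X\neq X_0$ a parent that precedes it in the order $\prec$. The parent is obtained by interrupting the search of $X$ and admitting a vertex that was skipped. It may lose vertices of the stack and gain other skipped vertices. We choose the moment of interruption so that both kinds of change can be undone with little information.

\subsection{The Parent of a Maximal Acyclic Set}

Fix an integer $d\geq1$, and put
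\[
\alpha=\begin{cases}1&\text{if } d\geq\Delta^+,\\ \lfloor nk/d\rfloor+2&\text{otherwise.}\end{cases}
\]
Let $X\neq X_0$ be a maximal acyclic set, and let $q$ be the last vertex skipped in its search. We consider only moments after the examination of $q$. At such a moment, we call a skipped vertex \emph{open} if it forms an acyclic set together with the vertices that are finished at that moment.

Right after its examination, $q$ has no finished in-neighbor by Lemma~\ref{lem:dfs}(b), so it is open. It also has no out-neighbor on the stack, because it was not blocked. At the end of the search all of $X$ is finished, and no vertex is open since $X$ is maximal. Hence there is a last moment at which some open vertex has at most $d$ out-neighbors on the stack, and it is followed by at least one more step. We call it the \emph{critical moment}. Let $P$ be the stack and $W$ the set of finished vertices at the critical moment, and let $x$ be the smallest open vertex with $|N^+(x)\cap P|\leq d$.

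\begin{lemma}\label{lem:dom}
We can find in polynomial time a set $A\subseteq P$ with $|A|\leq\alpha$ such that every vertex that is open at the critical moment belongs to $N^-(A)$.
\end{lemma}
\begin{proof}
Let $y$ be open at the critical moment, and consider the next step of the search.

Assume first that $y$ is not open after this step. Then the step pops the top vertex $p$, and $W\cup\{p,y\}$ contains a cycle. This cycle passes through $p$, because $W\cup\{y\}$ is acyclic. By Lemma~\ref{lem:dfs}(b) no arc goes from $W$ to $p$, so the cycle enters $p$ from $y$. Thus $y\in N^-(p)$.

Assume next that $y$ stays open. By the choice of the critical moment, it has more than $d$ out-neighbors on the new stack, and so at least $d$ on $P$. This case cannot occur if $d\geq\Delta^+$.

In both cases $P$ is nonempty, and we put its top vertex into $A$. If $d\geq\Delta^+$, we are done. Otherwise we cover the open vertices of the second kind greedily. Each of them has at least $d$ out-neighbors in $P$, and $|P|\leq n$. So some vertex of $P$ is an out-neighbor of at least a $d/n$ fraction of those still uncovered, and we add the smallest such vertex to $A$. After $j$ rounds at most $ne^{-jd/n}$ vertices are uncovered, which is less than $1$ for $j=\lfloor nk/d\rfloor+1$.
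\end{proof}

\begin{lemma}\label{lem:parent}
The set $Z=W\cup(P\setminus N^+(x))\cup\{x\}$ is acyclic, and every acyclic set $X'\supseteq Z$ satisfies $X'\prec X$.
\end{lemma}
\begin{proof}
Since $W\cup P\subseteq X$, a cycle in $Z$ must pass through $x$. It leaves $x$ by an arc to $W$, and by Lemma~\ref{lem:dfs}(b) it cannot get from $W$ to $P$. Hence it lies in $W\cup\{x\}$, contradicting that $x$ is open.

Let $u$ be the vertex at which the searches of $X$ and $X'$ first disagree. As $x\in X'\setminus X$, the search of $X$ examines $u$ no later than $x$. Suppose that $u\in X$. Then $u$ was accepted before $x$ was examined, so $u\in W\cup P$. If $u\in P$, then $u$ was on the stack when $x$ was examined, and $u\notin N^+(x)$ because $x$ was not blocked. In either case $u\in Z\subseteq X'$, a contradiction. Therefore $u\in X'\setminus X$, which means that $X'\prec X$.
\end{proof}

The \emph{parent} $\pi(X)$ is the maximal acyclic set obtained from $Z$ by trying the vertices $1,\dots,n$ in turn and adding each one that keeps the set acyclic. The \emph{label} of $X$ is
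\[
\lambda(X)=(q,x,A,E_1,E_2),\qquad\text{where } E_1=P\cap N^+(x)\ \text{ and }\ E_2=P\cap N^-(A).
\]
Both can be computed from $X$ in polynomial time. Let $\Lambda$ be the set of all tuples $(q,x,A,E_1,E_2)$ with $q,x\in V$, $A\subseteq V$ and
\[
1\leq|A|\leq\alpha,\qquad E_1\subseteq N^+(x),\quad |E_1|\leq d,\qquad E_2\subseteq N^-(A),\quad |E_2|\leq\alpha\tau .
\]
Then $\lambda(X)\in\Lambda$. Indeed, the bound on $E_1$ follows from the choice of $x$, the bound on $A$ from Lemma~\ref{lem:dom}, and the bound on $E_2$ from Theorem~\ref{thm:thin}, as $A\subseteq P$.

Given a set $X'\subseteq V$ and a tuple $\lambda=(q,x,A,E_1,E_2)\in\Lambda$, let $\rho(X',\lambda)$ be the set accepted by the following search. A vertex $u$ that is not blocked is skipped if and only if
\begin{equation}\label{eq:skip}
u\text{ is examined no later than }q\qquad\text{and}\qquad u\in\bigl((V\setminus X')\cup N^-(A)\bigr)\setminus(E_1\cup E_2).
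\end{equation}

\begin{lemma}\label{lem:decode}
Every maximal acyclic set $X\neq X_0$ satisfies $\rho(\pi(X),\lambda(X))=X$.
\end{lemma}
\begin{proof}
We show by induction on the steps that the search defining $\rho(\pi(X),\lambda(X))$ coincides with the search of $X$. If the two have agreed so far, then they pop the same vertex or examine the same vertex $u$. Both reject $u$ if it is blocked. If $u$ is not blocked and comes after $q$, then both accept it, since $q$ is the last vertex skipped in the search of $X$. Otherwise $u$ is examined before the critical moment, and there are three cases.

If $u\in W$, then $u\in\pi(X)$, and $u\notin N^-(A)$ by Lemma~\ref{lem:dfs}(b) because $A\subseteq P$. So \eqref{eq:skip} fails and $u$ is accepted.

If $u\in P$, then either $u\in E_1\cup E_2$, or $u$ lies in neither $N^+(x)$ nor $N^-(A)$. In the latter case $u\in Z\subseteq\pi(X)$. Again \eqref{eq:skip} fails and $u$ is accepted.

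Finally, let $u$ be skipped in the search of $X$. Then $u\notin E_1\cup E_2$, since $E_1\cup E_2\subseteq X$. If $u$ is open at the critical moment, then $u\in N^-(A)$ by Lemma~\ref{lem:dom}. If it is not open, then $W\cup\{u\}$ contains a cycle, and $W\subseteq\pi(X)$ gives $u\notin\pi(X)$. In both cases \eqref{eq:skip} holds and $u$ is skipped.
\end{proof}

\subsection{The Algorithm}

\begin{theorem}\label{thm:main}
The minimal feedback vertex sets of a digraph on $n$ vertices can be generated deterministically in polynomial space with each of the following delays:
\begin{enumerate}[(a)]
\item $2^{O(\sqrt n\log^{5/2}n)}$;
\item $2^{\min\{\Delta^+,\Delta^-\}}\,n^{O(\log^2n)}$;
\item $2^{\Delta^++\Delta^-}\,n^{O(1)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
We generate the maximal acyclic sets and output their complements. By Lemma~\ref{lem:parent} we have $\pi(X)\prec X$ for every maximal acyclic set $X\neq X_0$. Hence $\pi$ defines a tree on the maximal acyclic sets, rooted at $X_0$. We traverse this tree by reverse search \cite{AF96}.

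Order $\Lambda$ lexicographically, viewing each set in a tuple as an increasing sequence. The successor of a tuple can then be found in polynomial time. To list the children of a node $X'$, we run through $\lambda\in\Lambda$ and compute $X=\rho(X',\lambda)$. We keep $X$ if it is a maximal acyclic set other than $X_0$, with $\pi(X)=X'$ and $\lambda(X)=\lambda$. By Lemma~\ref{lem:decode} every child is found, and the test on the label ensures that it is found once. When the subtree of a node $X\neq X_0$ is exhausted, we compute $\pi(X)$ and $\lambda(X)$, and resume at $\pi(X)$ with the successor of $\lambda(X)$. Between these polynomial-time computations we store only the current node, one tuple and the parity of the depth. Thus the space is polynomial, even though the tree may be exponentially deep.

Following Uno \cite{Uno03}, we output a node of even depth when we enter it, and a node of odd depth when we leave it. Call entering or leaving a node an \emph{event}. After entering a node of odd depth, we either enter a node of even depth or leave the same node, so the next event produces an output. After leaving a node of even depth other than the root, we either enter or leave a node of odd depth. Hence one of any three consecutive events produces an output. At most $|\Lambda|$ tuples are tested between two consecutive events, so the delay is $|\Lambda|\,n^{O(1)}$.

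It remains to choose $d$. For (a), let $d=\lceil\sqrt{nk^3}\,\rceil$. Then $\alpha\leq\sqrt{n/k}+2$, and so $\alpha+d+\alpha\tau=O(\sqrt n\,k^{3/2})$. Consequently,
\[
|\Lambda|\leq n^2(n+1)^{\alpha+d+\alpha\tau}=2^{O(\sqrt n\log^{5/2}n)} .
\]
For (b) and (c), we may assume $\Delta^+\leq\Delta^-$, since reversing all arcs does not change the acyclic sets. Let $d=\max\{1,\Delta^+\}$. Then $\alpha=1$, so $A$ is a single vertex and $E_2$ consists of at most $\tau$ of its in-neighbors. Therefore
\[
|\Lambda|\leq n^3\,2^{\Delta^+}\min\bigl\{(n+1)^\tau,\ 2^{\Delta^-}\bigr\},
\]
which gives both bounds.
\end{proof}

\subsection{Keys and Target Sets}

\begin{corollary}\label{cor:keys}
Let $\Phi$ be a single-head pure Horn CNF on $n$ variables. Its minimal keys can be generated in polynomial space with delay $2^{O(\sqrt n\log^{5/2}n)}$. If all bodies have size at most $b$ and each variable lies in at most $c$ bodies, then they can also be generated in polynomial space with delay $2^{\min\{b,c\}}n^{O(\log^2n)}$, and with delay $2^{b+c}n^{O(1)}$.
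\end{corollary}
\begin{proof}
The digraph $G_\Phi$ has at most $n$ vertices, and satisfies $\Delta^-\leq b$ and $\Delta^+\leq c$. Apply Lemma~\ref{lem:keys} and Theorem~\ref{thm:main}.
\end{proof}

In particular, for a single-head CNF with $N$ minimal keys we can count these keys, find a smallest or a largest one, and determine the variables occurring in at least one of them, all in time $N\cdot2^{o(n)}$ and polynomial space. Whenever $N=2^{\Omega(n)}$, this running time is $N^{1+o(1)}$.

The reduction of \cite{BBCKM} from target sets to keys also applies to directed networks. Given a loopless digraph and thresholds $t(v)$, a vertex $v$ becomes active once $t(v)$ of its in-neighbors are active. A \emph{target set} is a set whose activation eventually activates every vertex. We call the thresholds \emph{unanimous} if $t(v)=|N^-(v)|$ for all $v$; they need not be bounded.

\begin{corollary}
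The minimal target sets of a digraph with unanimous thresholds can be generated in polynomial space with delay $2^{O(\sqrt n\log^{5/2}n)}$, and with delay $n^{O(\log^2n)}$ if the thresholds are $O(\log^3n)$.
\end{corollary}
\begin{proof}
The target sets are the keys of the single-head CNF $\bigwedge_v(N^-(v)\to v)$, so Corollary~\ref{cor:keys} applies.
\end{proof}

\section{Conclusions}

We showed that the minimal keys of a single-head Horn CNF, or equivalently the minimal feedback vertex sets of a digraph, can be generated in polynomial space with subexponential delay. The delay is quasi-polynomial if the in-degrees or the out-degrees are polylogarithmically bounded, and polynomial if both are $O(\log n)$. The proof rests on a depth-first search rule that limits the number of in-neighbors of a stack vertex on the stack.

The square root in the general bound comes from the out-neighbors of skipped vertices on the stack, which the rule does not control. We either name these out-neighbors when there are few of them, or name a small set of stack vertices that covers the skipped vertices having many. It remains open whether polynomial delay and polynomial space can be achieved together for all digraphs. For pure Horn CNFs with repeated heads, we do not know whether polynomial space is compatible even with subexponential delay.

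\begin{thebibliography}{99}

\bibitem{ANV}
K.~Adaricheva, L.~Nourine, and S.~Vilmin.
\newblock Computing the $D$-base and $D$-relation in finite closure systems.
\newblock arXiv:2404.07037, 2024.

\bibitem{AAABN}
N.~Alon, B.~Awerbuch, Y.~Azar, N.~Buchbinder, and J.~Naor.
\newblock The online set cover problem.
\newblock {\em SIAM Journal on Computing}, 39(2):361--370, 2009.

\bibitem{AF96}
D.~Avis and K.~Fukuda.
\newblock Reverse search for enumeration.
\newblock {\em Discrete Applied Mathematics}, 65:21--46, 1996.

\bibitem{BBCKM}
K.~B\'erczi, E.~Boros, O.~\v{C}epek, P.~Ku\v{c}era, and K.~Makino.
\newblock Unique key Horn functions.
\newblock arXiv:2002.06964, 2020.

\bibitem{CMGUV}
A.~Conte, A.~Marino, R.~Grossi, T.~Uno, and L.~Versari.
\newblock Proximity search for maximal subgraph enumeration.
\newblock {\em SIAM Journal on Computing}, 51(5):1580--1625, 2022. arXiv:1912.13446.

\bibitem{GM13}
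S.~Gaspers and M.~Mnich.
\newblock Feedback vertex sets in tournaments.
\newblock {\em Journal of Graph Theory}, 72(1):72--89, 2013. arXiv:0905.0567.

\bibitem{LLR80}
E.~L. Lawler, J.~K. Lenstra, and A.~H.~G. Rinnooy~Kan.
\newblock Generating all maximal independent sets: NP-hardness and polynomial-time algorithms.
\newblock {\em SIAM Journal on Computing}, 9(3):558--565, 1980.

\bibitem{LO78}
C.~L. Lucchesi and S.~L. Osborn.
\newblock Candidate keys for relations.
\newblock {\em Journal of Computer and System Sciences}, 17(2):270--279, 1978.

\bibitem{SS02}
B.~Schwikowski and E.~Speckenmeyer.
\newblock On enumerating all minimal solutions of feedback problems.
\newblock {\em Discrete Applied Mathematics}, 117:253--265, 2002.

\bibitem{TIAS77}
S.~Tsukiyama, M.~Ide, H.~Ariyoshi, and I.~Shirakawa.
\newblock A new algorithm for generating all the maximal independent sets.
\newblock {\em SIAM Journal on Computing}, 6(3):505--517, 1977.

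\bibitem{Uno03}
T.~Uno.
\newblock Two general methods to reduce delay and change of enumeration algorithms.
\newblock Technical report, National Institute of Informatics, Tokyo, 2003.

\end{thebibliography}

\end{document}
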